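\documentclass{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A First-Moment Proof of Adaptive Recovery for Graph-Structured Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the cluster recovery theorem of Krishnamurthy,
Sharpnack and Singh for adaptive compressive measurements on a graph. One linear
inequality bounds the expected size of the pruned search tree, and this size
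controls both the sensing energy and the noise in the estimate. The original
proof uses a factor $\sqrt{\log\log n}$ in the signal-to-noise ratio that the
original statement omits, and we show that the original algorithm needs it. Our
argument gives the theorem in both forms: with this factor for the unchanged
algorithm, and without it once the first-phase measurements are rescaled.
\end{abstract}

\section{Introduction}
Suppose that a vector $\xb=\mu\one_{C^\star}\in\mathbb{R}^n$ is accessible only
through measurements
\[
y_i=a_i^T\xb+\epsilon_i ,
\]
where the $\epsilon_i\sim\mathcal{N}(0,\sigma^2)$ are independent and $a_i$ may
depend on $y_1,\dots,y_{i-1}$. Given a budget $m$ for the energy
$\sum_i\|a_i\|^2$, one wants to locate $C^\star$ at the smallest possible
signal-to-noise ratio (SNR) $\mu/\sigma$.

For unstructured supports, the basic adaptive method is bisection. Davenport and
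Arias-Castro~\cite{DA} locate a single coordinate at an SNR of order
$\sqrt{(n/m)\log\log n}$. Malloy and Nowak remove the iterated logarithm by
raising the amplitude as the search descends~\cite{MNbinary}, and they treat $k$
coordinates by starting from blocks of size about $n/k$~\cite{MNcass}.

Structure permits weaker signals. This is known for rooted subtrees~\cite{SH}
and for contiguous blocks of a matrix~\cite{BKRS}. Castro and
T\'anczos~\cite{CT} obtain exact recovery of intervals, stars and submatrices
from sequential likelihood ratio tests. Krishnamurthy, Sharpnack and
Singh~\cite{KSS} allow any cluster with a small cut in a graph. Their procedure
prunes a hierarchical partition of the graph, measures the span of the surviving
blocks, and rounds the result to a set. Their main theorem says that the SNR
this requires falls as the blocks making up the cluster grow.

The only proof of that theorem known to us is the original one. It controls each
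inactive subtree by an induction over levels, with a Chernoff bound at every
step and union bounds over levels and subtrees. It then uses these level-by-level
counts to bound the energy, chi-squared concentration to bound the noise, and a
rounding lemma that applies once the error is known to be small.

In this paper we replace the induction by one inequality of the form
$\EE|\Kcal|\le 4N+\frac23\EE|\Kcal|$, where $\Kcal$ is the set of surviving
blocks. Two observations make this enough. First, the energy is bounded by a
deterministic function of $|\Kcal|$, so no level has to be controlled
separately. Second, the rounding step is a nearest-point map onto a union of
rays, so its error bound holds for every outcome and can be averaged. Markov's
inequality and the tail of a single Gaussian variable do the rest.

The procedure, the bias--variance split, the union bound along a path and the
form of the rounding inequality come from~\cite{KSS}, although we assume no
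result of that paper. Counting false survivors in expectation is familiar from
sequential thresholding~\cite{MNseq} and from~\cite{CT}, and Price and
Scarlett~\cite{PS} treat them as a subcritical branching process in group
testing. The nearest-point argument is standard; it appears in the pruning step
of CoSaMP~\cite{NT}. Our rescaling adapts the two ideas of Malloy and Nowak
described above.

Table~\ref{tab:results} compares the guarantees, in the notation of
Section~\ref{sec:main}. The statement and the proof in~\cite{KSS} differ by a
factor $\sqrt{\log\log n}$, and the statement is false if read literally. One
must either keep that factor or alter the measurements, and we prove both
versions.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Search & Condition on $s=\frac{\mu t}{\sigma}\sqrt{\frac{m}{n\Lambda}}$ & Status\\
\hline\hline
Original & $s\to\infty$ & Stated in~\cite{KSS}; insufficient (Prop.~\ref{prop:sharp})\\
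Original & $s=\omega(\sqrt{\log\log n})$ & Sufficient (appendix of~\cite{KSS})\\
Original & $s\ge(1+\eta)\sqrt{2\ln\log n}$ & Sufficient (Thm.~\ref{thm:main}(a))\\
Rescaled & $s\to\infty$ & Sufficient (Thm.~\ref{thm:main}(b))\\
\hline
\end{tabular}
\caption{Conditions for the adaptive phase. The passive phase imposes the same
condition in every row.}
\label{tab:results}
\end{table}

\section{Main Results}
\label{sec:main}
Let $G=(V,E)$ be a known graph with $n$ vertices and maximum degree $d\ge2$. The
cluster $C^\star\subseteq V$ has $k\ge1$ vertices, at most $\rho$ edges leave
it, and $\mu>0$. We write $\log$ for $\log_2$ and
$Q(u)=\PP[\mathcal{N}(0,1)>u]$. Limits are taken as $n\to\infty$. As
in~\cite{KSS}, asymptotic notation treats $d$ as a constant, and the procedure
may use $k$, $\rho$, $\sigma$ and a dendrogram of $G$.

\begin{definition}[\cite{KSS}]
A \textbf{dendrogram} $\Dcal$ is a rooted tree whose nodes, called blocks, are
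connected subsets of $V$. Its root is $V$ and its leaves are the singletons.
Every other block $D$, and the root, is partitioned by its at most $d$ children,
each of which has at most half as many vertices.
\end{definition}

Thus the blocks at depth $l$ are disjoint and have size at most $n2^{-l}$. A
block is \emph{full} if it lies in $C^\star$, \emph{empty} if it misses
$C^\star$, and \emph{impure} otherwise. The inclusion-maximal full blocks form a
partition $\Mcal$ of $C^\star$. Put
\[
t=\min_{M\in\Mcal}|M|,\qquad N=k+\rho\log n,\qquad
\Lambda=\log\big((\rho+k)\log n\big).
\]
The error of an estimate $\hat C$ is
\[
\Delta(\hat C,C^\star)=1-\frac{|\hat C\cap C^\star|}{\sqrt{|\hat C||C^\star|}}\in[0,1].
\]

\subsection{Cluster-Specific Guarantees}
Algorithm~\ref{alg} senses a block $D$ with the vector $\sqrt{\alpha_D}\one_D$.
We consider two ways of running it.
\begin{itemize}
\item The \textbf{original search} takes $\alpha_D=\alpha$ and skips no block.
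This is Algorithm~2 of~\cite{KSS}.
\item The \textbf{rescaled search} skips the blocks with $|D|>n/N$ and takes
$\alpha_D=\alpha n/(N|D|)$ for the others. Each of its adaptive measurements has
energy $\alpha n/N$.
\end{itemize}
Throughout, $z$ is a constant with $dQ(z)\le2/3$. This includes the choice
$Q(z)=(\sqrt5-1)/(2d)$ in the appendix of~\cite{KSS}.\footnote{The theorem
statement there drops the $2$ in the denominator and places $\sigma$
differently. We follow the normalization used in its proof.}

\begin{algorithm}[h]
\begin{algorithmic}
\REQUIRE Dendrogram $\Dcal$, parameters $\alpha,\beta,z$.
\STATE (1) Set $\Kcal=\emptyset$ and visit the root.
\STATE (2) On visiting a block $D$ that is not skipped, observe
$y_D=\sqrt{\alpha_D}\one_D^T\xb+\epsilon_D$. If $D$ is skipped or
$y_D\ge\sigma z$, put $D$ in $\Kcal$ and visit its children.
\STATE (3) Let the columns of $U$ be an orthonormal basis of
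$\mathrm{span}\{\one_D:D\in\Kcal\}$. Observe
$\mathbf{y}=\sqrt\beta\,U^T\xb+\epsilon$ and set
$\hat\xb=U\mathbf{y}/\sqrt\beta$ (zero if $\Kcal=\emptyset$).
\STATE (4) Return a nonempty set $\hat C$ maximizing
$\one_C^T\hat\xb/\sqrt{|C|}$, breaking ties by any fixed rule.
\end{algorithmic}
\caption{Approximate recovery, after~\cite{KSS}}
\label{alg}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $\alpha=m/(n\Lambda)$ and $\beta=m/B$, where $B=\omega(N)$; for example,
$B=(\rho+k)\log^2n$. Write $s=\sqrt\alpha\,\mu t/\sigma$, and suppose that
\begin{equation}
\label{eq:snr}
\frac\mu\sigma=\omega\left(\frac{B}{\sqrt{mk}}
+\sqrt{\frac{n\log((\rho+k)\log n)}{mt^2}}\right).
\end{equation}
Then $\EE\Delta(\hat C,C^\star)\to0$, and the total energy is $O(m)$ with
probability tending to one, for each of the following:
\begin{enumerate}
\item[(a)] the original search, provided that $s\ge(1+\eta)\sqrt{2\ln\log n}$
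for some fixed $\eta>0$;
\item[(b)] the rescaled search, with no further condition.
\end{enumerate}
\end{theorem}

With $B=(\rho+k)\,\mathrm{polylog}(n,\rho)$, the parameters $\alpha,\beta$ and
condition~\eqref{eq:snr} are those stated in~\cite{KSS}. The second term
of~\eqref{eq:snr} says exactly that $s\to\infty$. The appendix of~\cite{KSS}
changes $\alpha$ by a constant factor, which does not affect our proof. It takes
$B$ of order at least $N\log n$ and requires $s=\omega(\sqrt{\log\log n})$.
Part~(a) therefore contains the guarantee derived there. Its extra condition
cannot be removed, and the constant $\sqrt2$ cannot be lowered.

\begin{proposition}
\label{prop:sharp}
Let $G$ be the path on $n$ vertices, with $n$ a power of $4$, and let $\Dcal$
consist of the dyadic intervals. Take $k=t=1$, $\rho=2$, and $\alpha,\beta$ as
in Theorem~\ref{thm:main} with $B$ polylogarithmic in $n$. Choose $\mu$ so that
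$s=(1-\eta)\sqrt{2\ln\log n}$ for a fixed $\eta\in(0,1)$. Then~\eqref{eq:snr}
holds, but for some singleton $C^\star$ the original search has
$\EE\Delta(\hat C,C^\star)\to1$.
\end{proposition}

If the budget is imposed only in expectation, as in~\cite{CT}, the rescaled
search does not need the factor $\Lambda$ either.

\begin{corollary}
\label{cor}
With $\alpha=m/n$ and $\beta=m/N$, the rescaled search has expected energy
$O(m)$, and $\EE\Delta(\hat C,C^\star)\to0$ whenever
\[
\frac\mu\sigma=\omega\left(\frac{k+\rho\log n}{\sqrt{mk}}+\frac1t\sqrt{\frac nm}\right).
\]
\end{corollary}

\section{Conclusion}
The recovery guarantee of~\cite{KSS} depends on two numbers: the expected size of
the pruned tree and the probability of losing a given maximal block. The
amplitudes affect only our bound on the second, which is why one proof covers
both searches. The price of using first moments is a weaker tail bound on the
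size of the tree than a Chernoff argument gives. This does not matter for the
theorem, but it would matter if the budget had to hold with exponentially small
failure probability.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
Draw the noise $\epsilon_D$ of every block in advance, and say that $D$
\emph{passes} if it is skipped or $y_D\ge\sigma z$. Then $D\in\Kcal$ exactly
when $D$ and all its ancestors pass. Let $p=\max_{M\in\Mcal}\PP[M\notin\Kcal]$.
Lemmas~\ref{lem:size}, \ref{lem:mse} and~\ref{lem:round} below give
\begin{equation}
\label{eq:master}
\EE|\Kcal|\le12N,\qquad
\EE\Delta(\hat C,C^\star)\le\frac{4\,\EE\|\hat\xb-\xb\|^2}{\mu^2k}
\le4p+\frac{48\sigma^2N}{\beta\mu^2k}.
\end{equation}
We first deduce the theorem from~\eqref{eq:master}.

\paragraph{Error.}
For large $n$ we have $N/\beta\le B^2/m$, so the last term
of~\eqref{eq:master} tends to zero by~\eqref{eq:snr}. To bound $p$, take a union
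bound along the path from the root to $M\in\Mcal$. Every block on this path
contains at least $t$ active vertices. For the original search this gives, once
$s\ge z$,
\[
p\le(1+\log n)\,Q(s-z)\le(1+\log n)\,e^{-(s-z)^2/2},
\]
which tends to zero in case~(a). For the rescaled search, number the unskipped
blocks on the path $j=0,1,\dots$ from the top. Block $j$ has size at most
$2^{-j}n/N$, so its $\alpha_D$ is at least $2^j\alpha$. Since
$Q(u-z)\le Q(u/2)\le4/u^2$ for $u\ge2z$, we obtain, once $s\ge2z$,
\begin{equation}
\label{eq:p}
p\le\sum_{j\ge0}Q(2^{j/2}s-z)\le\frac8{s^2}\to0.
\end{equation}

\paragraph{Energy.}
By Markov's inequality, $|\Kcal|\le\min\{B,N\Lambda\}$ with probability at least
$1-12N/B-12/\Lambda$, which tends to one. On this event step~(3) uses energy at
most $\beta|\Kcal|\le m$. Every block visited in step~(2) is the root or a child
of a block in $\Kcal$. Hence the rescaled search uses at most
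$(1+d|\Kcal|)\alpha n/N=O(m)$ there, and the original search uses at most
$\alpha(n+\sum_{D\in\Kcal}|D|)$. To bound this sum, let
$h=\lceil2\Lambda\rceil$, so that $|\Kcal|\le N\Lambda\le2^h$. Each of the
depths $0,\dots,h-1$ contributes at most $n$, and all deeper blocks together
contribute at most $|\Kcal|n2^{-h}\le n$. The energy is therefore at most
$\alpha n(h+2)=O(m)$. \qed

\subsection{The Adaptive Phase}
\begin{lemma}
\label{lem:size}
For either search, $\EE|\Kcal|\le12N$.
\end{lemma}
\begin{proof}
Blocks with sizes in a range $[a,2a)$ are disjoint, since a child is at most
half as large as its parent. Summing over the ranges $[2^ia,2^{i+1}a)$, a set
$A$ contains at most $2|A|/a$ blocks of size at least $a$. So at most $2k$
blocks are full and at most $2N$ are skipped. An impure block is connected, so
it contains a cut edge, and its depth is at most $\log n-1$. So at most
$\rho\log n$ blocks are impure. These three kinds number at most $4N$ in all.

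Any other block $D$ is empty and unskipped, and in particular is not the root.
It passes with probability $Q(z)$, independently of its ancestors, so
$\PP[D\in\Kcal]=Q(z)\,\PP[\mathrm{parent}(D)\in\Kcal]$. Summing over $D$, and
counting each parent at most $d$ times,
\[
\EE|\Kcal|\le4N+dQ(z)\,\EE|\Kcal|\le4N+\tfrac23\,\EE|\Kcal|.\qedhere
\]
\end{proof}

\subsection{The Passive Phase}
\begin{lemma}
\label{lem:mse}
$\EE\|\hat\xb-\xb\|^2\le\mu^2kp+\sigma^2\,\EE|\Kcal|/\beta$.
\end{lemma}
\begin{proof}
We have $\hat\xb=UU^T\xb+U\epsilon/\sqrt\beta$, where $\epsilon$ is fresh noise
with at most $|\Kcal|$ coordinates. The projection $UU^T\xb$ is at least as
close to $\xb$ as the vector $\mu\sum_{M\in\Mcal\cap\Kcal}\one_M$, which lies in
the range of $U$. Therefore
\[
\EE\big[\|\hat\xb-\xb\|^2\,\big|\,\Kcal\big]
\le\mu^2\sum_{M\in\Mcal\setminus\Kcal}|M|+\frac{\sigma^2|\Kcal|}{\beta}.
\]
Take expectations and use $\sum_{M\in\Mcal}|M|=k$.
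\end{proof}

\subsection{Recovering $C^\star$}
\begin{lemma}
\label{lem:round}
For every $\hat\xb\in\mathbb{R}^n$, the set returned in step~(4) satisfies
$\Delta(\hat C,C^\star)\le4\|\hat\xb-\xb\|^2/(\mu^2k)$.
\end{lemma}
\begin{proof}
The squared distance from $\hat\xb$ to the ray $\{c\one_C:c\ge0\}$ is
$\|\hat\xb\|^2-\max\{0,\one_C^T\hat\xb/\sqrt{|C|}\}^2$. So the ray of $\hat C$
contains a point $w$ nearest to $\hat\xb$ in the union of all these rays. That
union contains $\xb$, whence
$\|w-\xb\|\le\|w-\hat\xb\|+\|\hat\xb-\xb\|\le2\|\hat\xb-\xb\|$. Let
$\theta\in[0,\pi/2]$ be the angle between $\one_{\hat C}$ and $\one_{C^\star}$.
The distance from $\xb$ to the ray of $\hat C$ is $\|\xb\|\sin\theta$, so
\[
\Delta(\hat C,C^\star)=1-\cos\theta\le\sin^2\theta
\le\frac{\|w-\xb\|^2}{\|\xb\|^2}\le\frac{4\|\hat\xb-\xb\|^2}{\mu^2k}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
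The bounds~\eqref{eq:master} and~\eqref{eq:p} do not depend on the choice of
$\alpha$ and $\beta$. Here $s=(\mu t/\sigma)\sqrt{m/n}\to\infty$, so for large
$n$,
\[
\EE\Delta(\hat C,C^\star)\le\frac{\sigma^2}{\mu^2m}
\left(\frac{32n}{t^2}+\frac{48N^2}{k}\right)\to0.
\]
The two phases take at most $1+(d+1)|\Kcal|$ measurements, each of energy $m/N$.
By Lemma~\ref{lem:size} the expected energy is at most $(12d+13)m$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}
Condition~\eqref{eq:snr} holds because $\mu/\sigma=s\sqrt{n\Lambda/m}$,
$s\to\infty$ and $B=o(\sqrt n)$. Put $L=\log n$ and fix a block $D$ at depth
$L/2$, so that $|D|=\sqrt n$. Run the algorithm for each $C^\star=\{v\}$ with
$v\in D$, using the same noise in every run.

The measurements on $D$ and its ancestors have mean $\sigma s$ and do not depend
on $v$. Let $F$ be the event that one of these blocks fails to pass. Since
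$\ln Q(u)\sim-u^2/2$, we have $Q(s-z)=L^{-(1-\eta)^2+o(1)}$, and so
\[
1-\PP[F]=\big(1-Q(s-z)\big)^{L/2+1}\le e^{-LQ(s-z)/2}\to0.
\]
On $F$ no proper sub-block of $D$ is visited, so every sensing vector in either
phase is constant on $D$. All the runs then make the same observations and
return the same $\hat C$, and
\[
\frac1{|D|}\sum_{v\in D}\Delta(\hat C,\{v\})
=1-\frac{|\hat C\cap D|}{|D|\sqrt{|\hat C|}}\ge1-|D|^{-1/2}.
\]
Hence some $v\in D$ has
$\EE\Delta(\hat C,\{v\})\ge\PP[F](1-n^{-1/4})\to1$. \qed

\end{document}
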